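\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{ass}{\bf Assumption}[section]

\begin{document}

\title{From Static to Transient Synchronization of Power Systems and Kuramoto Oscillators:\\ A Sharp Inertia Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
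This paper studies when static power-flow feasibility guarantees synchronization under arbitrarily time-varying injections. We consider the lossless structure-preserving swing model, which contains non-uniform Kuramoto oscillators, with a fixed limit below $\pi/2$ on the line angles. Each injection varies in a band proportional to the damping of its bus, and no bus holds more than half of the total damping. The static margin is the widest band in which every constant injection has a steady state within the limit. The dynamic margin is the widest band in which no time-varying injection drives the system from its operating point across the limit. Let $\mu=\max_i m_i\sum_j a_{ij}/d_i^2$, where $m_i$, $d_i$ and $a_{ij}$ are the inertias, dampings and line weights. On every connected network of $n$ buses whose ratios of weights and of dampings are polynomially bounded, we prove that the two margins differ by a factor $O(\log n)$ if $\mu\le1/4$, and $O(\log^7 n)$ if $\mu\le1/2$. The first bound is attained even without inertia. The threshold $1/2$ is sharp: above it, there are networks with identical bus and line parameters on which the factor is a power of $n$. For arbitrary inertia, we also bound the factor on networks of polynomial volume growth.
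\end{abstract}

\section{Introduction}
A power system is synchronized in a practical sense when the angle difference across every line stays within a prescribed limit and the bus frequencies stay bounded. Renewable generation and large loads make the injections uncertain, and this raises two questions. The static question is whether each injection in a given range has an admissible steady state. The dynamic question is whether the trajectory remains admissible while the injection moves through that range in an unknown way.

The static question concerns an algebraic equation and has many answers, including Laplacian tests \cite{DCB}, cutset projections \cite{JB} and edge-wise error bounds for the linear power flow \cite{Bacic}. A static answer alone says nothing about transients. Chertkov \cite{Chertkov} has recently stressed this distinction and combined a static test with an energy certificate for step changes of the load.

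Less is known about the dynamic question. For first-order oscillators on the complete graph, D\"orfler and Bullo \cite{DB11} extended their tight coupling condition to time-varying frequencies. Sufficient conditions on other graphs are given in \cite{LA}, and very small inertia can be treated by singular perturbation \cite{DB12}. Zhu and Hill \cite{ZH} formulated synchronization under power fluctuations through cohesiveness of the line angles together with boundedness of the frequencies, and derived two spectral criteria for the first-order model. These criteria can lose a power of the network size (Remark \ref{rem:path}). For models with inertia, Lee et al.\ \cite{Lee} gave a small-gain certificate that is computed for each network. We know of no earlier bound, valid for all topologies and polylogarithmic in the size, on how much of the static tolerance of the nonlinear model can be lost to time variation.

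The objective of this paper is to find when such a bound holds. We take the formulation of \cite{ZH} as a starting point and add inertia. The network is lossless, the disturbance at bus $i$ is bounded by $\eps d_i$, and Assumption \ref{ass} is in force. Let $\eps_s$ and $\eps_d\le\eps_s$ be the largest tolerable $\eps$ for constant and for time-varying disturbances. Put
\begin{equation}\label{eq:mu}
\mu=\max_i\frac{m_i\sum_j a_{ij}}{d_i^2},\qquad
\ell=1+\log\Big(n\,\frac{a_{\max}}{a_{\min}}\,\frac{d_{\max}}{d_{\min}}\Big),
\end{equation}
so that $\ell=O(\log n)$ when the two ratios are polynomially bounded.

There are four contributions. First, if $\mu\le1/4$, then $\eps_s\le C\ell\,\eps_d$ on every network, where $C$ depends only on the angle limit (Theorem \ref{thm:I}). This covers the first-order model, and the order $\ell$ is optimal (Theorem \ref{thm:log}). Second, if $\mu\le1/2$, then $\eps_s\le C\ell^7\eps_d$ on every network (Theorem \ref{thm:II}). Thus any static certificate for such a box of injections becomes a transient certificate at a polylogarithmic cost. Third, the constant $1/2$ cannot be increased. Above it, there are networks with $\eps_s\ge c/\log n$ and $\eps_d\le n^{-c}$, and for angle limits near $\pi/2$ a disturbance of size $n^{-c}$ makes a machine slip poles forever (Theorem \ref{thm:poly}). Fourth, on networks of polynomial volume growth and for arbitrary inertia, $\eps_s/\eps_d$ is at most polynomial in $\ell$ and in the ratio of the longest inertial time constant to the shortest coupling time constant (Theorem \ref{thm:growth}).

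Both constants have appeared in other roles. A condition of the form $\mu\le1/4$ makes inertial networks order preserving \cite{BM,FIM}. A condition of the form $\mu\le1/2$ certifies small-signal stability of lossy networks in the work of Gholami and Sun \cite{GS}, which builds on \cite{Skar}. The lossless equilibria studied here are locally stable for every $\mu$. What changes at $1/2$ is how their nonlinear robustness scales with $n$.

Sections \ref{sec:model} and \ref{sec:margins} describe the model and the two margins. Section \ref{sec:frame} constructs the Lyapunov function, and Section \ref{sec:main} derives the two criteria. Section \ref{sec:ext} treats underdamped networks, Section \ref{sec:ex} proves sharpness, and Section \ref{sec:concl} concludes. Three lemmas are proved in the Appendix.

\textbf{\textit{Notations.}} The vector $\one$ has all entries $1$, $e_i$ is the $i$th unit vector, and $\ii=\sqrt{-1}$. Scalar functions act on vectors entrywise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The graph $\mathcal G=(\{1,\dots,n\},\mathcal E)$ is undirected and connected, with graph distance $\dist$ and incidence matrix $B$. Its weights $a_{ij}>0$, $(i,j)\in\mathcal E$, form the diagonal matrix $A$ and range from $a_{\min}$ to $a_{\max}$; otherwise $a_{ij}=0$. We write $k_i=\sum_ja_{ij}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the angle limit $\gamma$ and may change from line to line.

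\section{System Model and Problem Formulation}\label{sec:model}
Consider the structure-preserving model of Bergen and Hill \cite{BH},
\begin{equation}\label{eq:swing}
m_i\ddot\theta_i+d_i\dot\theta_i=p_i^o+d_if_i(t)-\sum_{j}a_{ij}\sin(\theta_i-\theta_j),\qquad i=1,\dots,n,
\end{equation}
with $\theta\in\R^n$, $d_i>0$ and $m_i\ge0$. Buses with $m_i>0$ are machines. Buses with $m_i=0$ are frequency-dependent loads or droop-controlled inverters, and their frequencies are defined almost everywhere. If all $m_i$ vanish, (\ref{eq:swing}) is the non-uniform Kuramoto model of \cite{DB12,ZH}.

The scheduled injection is $p^o=BA\sin(B\T\theta^o)$ for an operating point $\theta^o$. The disturbance $f$ is any measurable function with $\|f(t)\|_\infty\le\eps$, with no limit on its rate of change. For oscillators, this is a uniform bound on the changes of the natural frequencies. For a grid whose droop gains are proportional to the ratings, it is a fixed percentage of each rating.

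Let $M=\diag(m_i)$, $D=\diag(d_i)$, and
\[
d=\sum_id_i,\qquad \tau_i=m_i/d_i,\qquad \bar\tau=\max_i\tau_i,\qquad \Lambda=\max_ik_i/d_i .
\]

\begin{ass}\label{ass}
$\|B\T\theta^o\|_\infty<\gamma<\pi/2$, and $d_i\le d/2$ for every $i$.
\end{ass}

The assumption holds throughout. Its second part excludes a bus that dominates the whole network. The problem is to find the largest $\eps$ for which all line angles remain in $[-\gamma,\gamma]$.

\section{Two Synchronization Margins}\label{sec:margins}
\subsection{Coordinate Transformation}
Put $\delta=\theta-\theta^o$ and $\Omega=\{\delta:\|B\T(\theta^o+\delta)\|_\infty\le\gamma\}$. Let $\phi$ be the $C^1$ function that equals $\sin$ on $[-\gamma,\gamma]$ and is affine on each side of this interval. Then $\cos\gamma\le\phi'\le1$, and $\phi'$ is $1$-Lipschitz. Define
\[
g(\delta)=D^{-1}BA\big[\phi(B\T(\theta^o+\delta))-\phi(B\T\theta^o)\big]
\]
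and consider
\begin{equation}\label{eq:sys}
\tau_i\ddot\delta_i+\dot\delta_i+g_i(\delta)=f_i(t),\qquad i=1,\dots,n .
\end{equation}
A solution of either (\ref{eq:swing}) or (\ref{eq:sys}) that stays in $\Omega$ solves both. A solution \emph{starts from rest} if $\delta(0)=0$ and $\dot\delta_i(0)=0$ at all machines.

Let $\mathcal L$ be the set of Laplacians of $\mathcal G$ with weights $c_{ij}\in[a_{ij}\cos\gamma,a_{ij}]$. Then $Dg'(\delta)\in\mathcal L$, and for any $\delta,\tilde\delta$ there is $L\in\mathcal L$ with $D(g(\delta)-g(\tilde\delta))=L(\delta-\tilde\delta)$. In particular, $g$ is $2\Lambda$-Lipschitz in the $\infty$-norm and $\sum_id_ig_i=0$. If $\|g(\delta)\|_\infty\le H$ and $\|f\|_\infty\le\eps$ on $[0,t_1]$, then solving (\ref{eq:sys}) for $\dot\delta_i$ gives, on that interval,
\begin{equation}\label{eq:vel}
\|\dot\delta\|_\infty\le H+\eps+\max_{m_i>0}|\dot\delta_i(0)| .
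\end{equation}

\subsection{Static and Dynamic Margins}
For constant $f$, let $\bar f=\sum_id_if_i/d$. A steady state is a solution $\delta+\bar f\,t\one$ with constant $\delta$, that is,
\begin{equation}\label{eq:static}
g(\delta)=f-\bar f\one .
\end{equation}

\begin{definition}
The \emph{static margin} $\eps_s$ is the supremum of all $\eps$ such that (\ref{eq:static}) has a solution in $\Omega$ whenever $\|f\|_\infty\le\eps$. The \emph{dynamic margin} $\eps_d$ is the supremum of all $\eps$ such that, whenever $\sup_t\|f(t)\|_\infty\le\eps$, the solution starting from rest stays in $\Omega$ for all $t\ge0$.
\end{definition}

\begin{lemma}\label{lem:static}
\begin{itemize}
\item[A.] For constant $f$, (\ref{eq:static}) has a solution in $\R^n$, unique modulo $\one$. Every solution of (\ref{eq:sys}) converges to it modulo $\one$.
\item[B.] If $\|g(\delta)\|_\infty<\eps_s$, then $\delta\in\Omega$.
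\item[C.] $\eps_d\le\eps_s\le\min_ik_i/d_i$. In particular, $\bar\tau\eps_s\le\mu$.
\end{itemize}
\end{lemma}
\proofnow The field $D(g-f+\bar f\one)$ is the gradient of a function $U$ that is invariant along $\one$ and strongly convex on $\one^\perp$. The variable $\xi=\delta-\bar ft\one$ satisfies $M\ddot\xi+D\dot\xi+\nabla U(\xi)=0$. LaSalle's principle for $\frac12\dot\xi\T M\dot\xi+U(\xi)$ gives A. Statement B follows from uniqueness with $f=g(\delta)$.

Since $\Omega$ is closed, A gives $\eps_d\le\eps_s$. For $\eps<\eps_s$, take $f=\pm\eps(2e_i-\one)$. The two values of $f_i-\bar f$ differ by $4\eps(1-d_i/d)\ge2\eps$, while two values of $g_i$ on $\Omega$ differ by at most $2k_i/d_i$. \eproof

By Statement B, it suffices to bound $\|g\|_\infty$, which involves no line angle explicitly. The use of the largest frequency deviation to enforce angle limits appears in \cite{SJB} for first-order networks with constant injections, where that deviation is nonincreasing. Under time-varying injections it can grow, and the task is to control the growth.

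\section{Regional Stability Analysis of Cyclic Systems}\label{sec:frame}
Let $\mathcal S$ be a finite set with weights $\pi_p>0$. Write $|\pi|=\sum_p\pi_p$ and $\langle a,b\rangle=\sum_p\pi_pa_pb_p$. A \emph{loop} is a sequence $\sigma=(\sigma_1,\dots,\sigma_4)$ in $\mathcal S$, with repetitions allowed. With $\sigma_5=\sigma_1$, set
\[
\mathcal D_\sigma(a,b)=\sum_{l=1}^4a_{\sigma_l}(b_{\sigma_l}-b_{\sigma_{l+1}}).
\]

\begin{definition}\label{def:cyc}
A $C^1$ vector field $X$ on $\R^{\mathcal S}$ with bounded Jacobian is \emph{$(n,c_0)$-cyclic} if $\langle\one,X\rangle=0$ and there are weights $c_\sigma(x)\ge0$ with
\begin{equation}\label{eq:cyc}
-\langle a,X'(x)b\rangle=\sum_\sigma c_\sigma(x)\mathcal D_\sigma(a,b)\quad\text{for all }a,b,x,
\end{equation}
such that any two elements of $\mathcal S$ are joined by a chain of at most $n$ successively intersecting loops with $c_\sigma\ge c_0>0$.
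\end{definition}

Decompositions into short cycles are a standard substitute for reversibility of Markov chains \cite{Mathieu}. Let $\Phi_s$ be the flow of $X$. Following the converse Lyapunov construction \cite{Massera}, we integrate along the undisturbed flow, here with an exponential cost on the velocity:
\begin{equation}\label{eq:V}
V(x)=\int_0^\infty P\big(\beta X(\Phi_sx)\big)\,ds,\qquad P(y)=\langle\one,\cosh y-\one\rangle .
\end{equation}

\begin{lemma}\label{lem:frame}
Let $X$ be $(n,c_0)$-cyclic, and let $\dot x=X(x)+u(t)$ with $\|u(t)\|_\infty\le\upsilon$, $\upsilon>0$. Put $\beta=1/(100\upsilon)$ and $T=2n|\pi|/c_0$.
\begin{itemize}
\item[A.] (Invariant sets) $\{V\le\bar V\}$ is positively invariant for every $\bar V\ge T|\pi|$.
\item[B.] (Velocity bound) For all $t\ge0$ and $s>0$,
\[
\|X(\Phi_sx(t))\|_\infty\le\|X(x(0))\|_\infty+100\,\upsilon\log\Big(2+\frac{2T|\pi|}{s\,\pi_{\min}}\Big).
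\]
\end{itemize}
\end{lemma}
\proofnow See Appendix. \eproof

The connectivity of the network enters only through $T$, and therefore only inside the logarithm. For linear symmetric diffusions, logarithmic estimates of this kind are related to maximal $L^p$ regularity \cite{Lamberton}.

\section{Synchronization and Transient Stability Analysis}\label{sec:main}
\subsection{Synchronization Criterion I}
For an initial state, let $r_0=\|g(\delta(0))\|_\infty+\max_{m_i>0}|\dot\delta_i(0)|$, where an empty maximum is zero.

\begin{proposition}\label{prop:over}
Let $\mu\le1/4$. If $\|f\|_\infty\le\eps$ on $[0,t_1]$, then every solution of (\ref{eq:sys}) satisfies $\|g(\delta)\|_\infty\le C(r_0+\ell\eps)$ on $[0,t_1]$.
\end{proposition}
\proofnow We may assume $\eps>0$. We use the order-preserving coordinates of \cite{BM,FIM}. A machine $i$ has two states $x_i=\delta_i$ and $x_{i'}=\delta_i+2\tau_i\dot\delta_i$, each of weight $d_i/2$, with
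\[
X_i=\frac{x_{i'}-x_i}{2\tau_i},\qquad X_{i'}=-X_i-2g_i(\delta).
\]
Any other bus has one state $x_i=\delta_i$ of weight $d_i$, with $X_i=-g_i(\delta)$, and we set $i'=i$. Then (\ref{eq:sys}) reads $\dot x=X(x)+u$ with $\|u\|_\infty\le2\eps$. At every bus $g_i=-(X_i+X_{i'})/2$, so $\langle\one,X\rangle=0$.

Let $c_{ij}$ be the weights of $Dg'(\delta)$. At a machine, put $q_i=d_i^2/(4m_i)$. Then
\begin{align*}
\pi_i(X'b)_i&=q_i(b_{i'}-b_i),\\
\pi_{i'}(X'b)_{i'}&=\Big(q_i-\sum_jc_{ij}\Big)(b_i-b_{i'})+\sum_jc_{ij}(b_j-b_{i'}).
\end{align*}
At the other buses, $\pi_i(X'b)_i=\sum_jc_{ij}(b_j-b_i)$. Hence (\ref{eq:cyc}) holds with a loop $(i,i',j,j')$ of weight $c_{ij}$ for each line and a loop $(i,i,i',i')$ of weight $q_i-\sum_jc_{ij}$ for each machine. The latter weight is nonnegative because $\mu\le1/4$. So $X$ is $(n,a_{\min}\cos\gamma)$-cyclic.

Take $s=1/(12\Lambda)$. Since $T|\pi|/(s\pi_{\min})\le Ce^{4\ell}$, Lemma \ref{lem:frame} shows that $\|g\|_\infty\le2r_0+C\ell\eps$ at the state $\Phi_sx(t)$. Let $H=\max_{[0,t_1]}\|g(\delta)\|_\infty$. By (\ref{eq:vel}), $\|X(x(t))\|_\infty\le3H+\eps+r_0$. By (\ref{eq:cyc}), $X'$ has nonnegative off-diagonal entries and zero row sums, so $\|X\|_\infty$ does not increase along $\Phi$. Thus $g$ changes by at most $2\Lambda s(3H+\eps+r_0)$ between $x(t)$ and $\Phi_sx(t)$. This gives
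\[
H\le2r_0+C\ell\eps+\tfrac12H+\tfrac16(\eps+r_0),
\]
which proves the claim. \eproof

\begin{theorem}\label{thm:I}
Consider (\ref{eq:swing}) under Assumption \ref{ass}, with $\mu\le1/4$. Then
\[
c\,\eps_s/\ell\le\eps_d\le\eps_s .
\]
More precisely, if $\sup_t\|f(t)\|_\infty\le\eps$ and $r_0+\ell\eps\le c\,\eps_s$, then
\begin{itemize}
\item[A.] (Phase cohesiveness) $\delta(t)\in\Omega$ for all $t\ge0$;
\item[B.] (Frequency boundedness) $\|\dot\delta\|_\infty\le C(r_0+\ell\eps)$;
\item[C.] (Region of attraction) if $f=0$, then $\theta(t)\to\theta^o$ modulo $\one$.
\end{itemize}
\end{theorem}
\proofnow For small $c$, Proposition \ref{prop:over} gives $\|g(\delta(t))\|_\infty<\eps_s$ for all $t$. Apply Lemma \ref{lem:static} and (\ref{eq:vel}). \eproof

\begin{remark}\label{rem:path}
On a radial network the injections determine the line flows. If $d^{ij}$ is the total damping on one side of line $(i,j)$, this gives
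\[
\eps_s=\min_{(i,j)\in\mathcal E}\frac{a_{ij}\big(\sin\gamma-\sin|\theta^o_i-\theta^o_j|\big)\,d}{2d^{ij}(d-d^{ij})}.
\]
For a first-order path with unit parameters and $\theta^o=0$, Theorem \ref{thm:I} yields $c/(n\log n)\le\eps_d\le C/n$. The two criteria of \cite{ZH} certify the same set of disturbances only for $\eps=O(n^{-3})$ and $\eps=O(n^{-5/2})$, respectively.
\end{remark}

\subsection{Reduction to the First-Order Model}
For $\mu>1/4$ the loop weights can be negative. We instead write (\ref{eq:sys}) as a first-order system,
\begin{equation}\label{eq:b}
\dot\delta+g(\delta)=b(t),\qquad b_i=f_i-\tau_i\ddot\delta_i,
\end{equation}
and bound $b$ by a linear quantity. For $L\in\mathcal L$, let $Z(s)=Ms^2+Ds$ and $K(s)=(Z(s)+L)^{-1}Z(s)$. Define the \emph{sensitivity peak}
\[
\Gamma=\sup_{L\in\mathcal L}\ \sup_{\omega>0}\|K(\ii\omega)\|_\infty .
\]
Since $K\one=\one$, we have $\Gamma\ge1$.

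We linearize at the current state. The linearization error can be large at individual buses, but it becomes small after one application of a resolvent, with no loss depending on $n$.

\begin{lemma}\label{lem:rem}
Let $r>0$. Suppose $\|g(\delta)\|_\infty\le H$, $\|g(\delta+w)\|_\infty\le H$ and $\|w\|_\infty\le2Hr$. Put $L=Dg'(\delta)$ and $\mathcal N=D(g(\delta+w)-g(\delta))-Lw$. Then
\[
\|(L+D/r)^{-1}\mathcal N\|_\infty\le C\min\{Hr,(Hr)^2\}.
\]
\end{lemma}
\proofnow See Appendix. \eproof

\begin{lemma}\label{lem:acc}
Suppose $\Gamma<\infty$. Let a solution of (\ref{eq:sys}) start from rest, with $\|f\|_\infty\le\eps\le H$ and $\|g(\delta)\|_\infty\le H$ on $[0,t_1]$. If $H\bar\tau\le\eta$ for some $\eta\in(0,1]$, then on $[0,t_1]$
\[
\|b\|_\infty\le C(1+\mu)\big[\Gamma^2\eps+\Gamma^4H\eta\log(e/\eta)\big].
\]
\end{lemma}
\proofnow See Appendix. \eproof

The condition on $H\bar\tau$ says that the angles move little during an inertial time constant. It requires no extra hypothesis, because we only need $H<\eps_s$, and $\bar\tau\eps_s\le\mu$.

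\begin{proposition}\label{prop:gen}
Suppose $\Gamma<\infty$ and put $\Upsilon=(1+\mu)\ell\Gamma^4$. If
\[
\sup_t\|f(t)\|_\infty\le\frac{c\,\eps_s}{(1+\mu)^3\ell^2\Gamma^6\log(e\Upsilon)},
\]
then the solution starting from rest stays in $\Omega$ and satisfies $\|\dot\delta\|_\infty\le\eps_s$.
\end{proposition}
\proofnow For $c_1\in(0,1/2]$, set
\[
\eta=\frac{c_1}{\Upsilon\log(e\Upsilon)},\qquad H=\frac{\eta\,\eps_s}{1+\mu},\qquad \eps=\frac{c_1H}{(1+\mu)\ell\Gamma^2}.
\]
This $\eps$ is the stated bound with $c=c_1^2$, and $H\bar\tau\le\eta$ by Lemma \ref{lem:static}. Suppose that $\|g(\delta)\|_\infty$ first reaches $H$ at time $t_1$. Proposition \ref{prop:over} applies to (\ref{eq:b}), which has no inertia. Together with Lemma \ref{lem:acc}, it gives
\[
H\le CH\big[c_1+\Upsilon\eta\log(e/\eta)\big]\le CHc_1\big[3+\log(1/c_1)\big].
\]
This is false if $c_1=c_1(\gamma)$ is small. Hence $\|g(\delta)\|_\infty<H\le\eps_s/2$ for all time. Lemma \ref{lem:static} and (\ref{eq:vel}) finish the proof. \eproof

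\subsection{Synchronization Criterion II}
It remains to bound $\Gamma$. Fix $L\in\mathcal L$, $\omega>0$ and a bus $i$. Let $z_j=\ii\omega d_j-\omega^2m_j$, and define
\[
v=(Z(\ii\omega)+L)^{-1}e_i,\qquad \rho_j=|v_j|,\qquad \Sigma_d=\omega\sum_jd_j\rho_j,\qquad \Sigma_m=\omega^2\sum_jm_j\rho_j .
\]
Since $Z+L$ is symmetric, row $i$ of $K(\ii\omega)$ is $(v_jz_j)_j$. Its absolute sum is at most $\Sigma_d+\Sigma_m$. The imaginary part of $v^*(Z+L)v=\bar v_i$ gives $\omega\sum_jd_j\rho_j^2\le\rho_i$, and hence
\begin{equation}\label{eq:rho}
\omega d_i\rho_i\le1,\qquad \omega d_{\min}\rho_{\max}\le1 .
\end{equation}
The next lemma refines the sector estimate of Liskevich and Perelmuter \cite{LP}, taken at the exponent $1+1/\ell$, by keeping the variations of modulus and phase separate.

\begin{lemma}\label{lem:sector}
Let $\chi_j=(\rho_j/\rho_{\max})^{1/\ell}$ and $J_1=\chi\T L\rho$. Then $0\le J_1\le1+\Sigma_m$ and
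\[
\Sigma_d\le C\big(1+\sqrt{\ell J_1(1+\Sigma_m)}\big).
\]
\end{lemma}
\proofnow Put $u_j=\chi_jv_j/\rho_j$, with $u_j=0$ if $v_j=0$. Let $\varphi_{jl}=\arg v_j-\arg v_l$. We have
\[
J_1=\sum_{(j,l)\in\mathcal E}c_{jl}(\rho_j-\rho_l)(\chi_j-\chi_l)\ge0,\qquad
J_2:=\sum_{(j,l)\in\mathcal E}c_{jl}(\rho_j\chi_l+\rho_l\chi_j)(1-\cos\varphi_{jl})\ge0 .
\]
The real and imaginary parts of $u^*(Z+L)v=\bar u_i$ give
\begin{equation}\label{eq:reim}
J_1+J_2\le1+\Sigma_m,\qquad
\omega\sum_jd_j\chi_j\rho_j\le1+\sum_{(j,l)\in\mathcal E}c_{jl}|\rho_j\chi_l-\rho_l\chi_j|\,|\sin\varphi_{jl}| .
\end{equation}
For $t\in[0,1]$ we have $0\le t^{1/\ell}-t\le t^{1/\ell}(1-t)$ and $1-t\le\ell(1-t^{1/\ell})$. Taking $t$ to be the ratio of the smaller of $\rho_j,\rho_l$ to the larger gives
\[
(\rho_j\chi_l-\rho_l\chi_j)^2\le\ell(\rho_j-\rho_l)(\chi_j-\chi_l)(\rho_j\chi_l+\rho_l\chi_j).
\]
By $\sin^2\varphi\le2(1-\cos\varphi)$ and Cauchy--Schwarz, the last sum in (\ref{eq:reim}) is at most $\sqrt{2\ell J_1J_2}$. Buses with $\rho_j\ge e^{-\ell}\rho_{\max}$ have $\chi_j\ge1/e$. The other buses contribute at most $\omega de^{-\ell}\rho_{\max}\le1$ to $\Sigma_d$, by (\ref{eq:rho}). Thus $\Sigma_d\le1+e(1+\sqrt{2\ell J_1J_2})$. \eproof

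\begin{theorem}\label{thm:II}
Consider (\ref{eq:swing}) under Assumption \ref{ass}. If $2m_i\sum_ja_{ij}\le d_i^2$ at every bus, that is, $\mu\le1/2$, then
\[
c\,\eps_s/\ell^7\le\eps_d\le\eps_s .
\]
Moreover, if $\sup_t\|f(t)\|_\infty\le c\,\eps_s/\ell^7$, the solution starting from rest satisfies $\|\dot\delta\|_\infty\le\eps_s$.
\end{theorem}
\proofnow By Proposition \ref{prop:gen}, it suffices to show $\Gamma\le C\ell^{3/4}$, since then $\ell^2\Gamma^6\log(e\Upsilon)\le C\ell^7$.

Put $y_j=m_j\omega^2$ and $\lambda_j=|z_j+L_{jj}|-L_{jj}$. As in \cite{GS}, the hypothesis gives
\[
|z_j+L_{jj}|^2=L_{jj}^2+(d_j^2-2m_jL_{jj})\omega^2+y_j^2\ge L_{jj}^2+y_j^2 .
\]
Hence $\lambda_j\ge y_j^2/(2L_{jj}+y_j)\ge0$. Taking absolute values in $(z_j+L_{jj})v_j=\sum_lc_{jl}v_l+(e_i)_j$ yields
\[
(L\rho)_j+\lambda_j\rho_j\le(e_i)_j .
\]
Summing against $\chi$ gives $J_1\le1$. Summing against $\one$ gives $\sum_j\lambda_j\rho_j\le1$.

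Let $\eta=(1+\Sigma_d)^{-1/3}$. If $\tau_j\omega\le\eta$, then $y_j\le\eta\,\omega d_j$. Otherwise $2L_{jj}\le d_j^2/m_j\le y_j/\eta^2$, so $y_j\le2\lambda_j/\eta^2$. Therefore
\[
\Sigma_m\le\eta\Sigma_d+2/\eta^2\le3(1+\Sigma_d)^{2/3}.
\]
Lemma \ref{lem:sector} now gives $1+\Sigma_d\le C\sqrt\ell\,(1+\Sigma_d)^{1/3}$. Thus $\Sigma_d+\Sigma_m\le C\ell^{3/4}$. \eproof

\section{Extension to the Underdamped Case: Networks of Polynomial Growth}\label{sec:ext}
The bound on $\mu$ can be dropped if the network does not expand quickly. Suppose that, for some constants $G$ and $\nu$,
\begin{equation}\label{eq:growth}
\sum_{j:\,\dist(i,j)\le r}d_j\le G\,d_i(1+r)^\nu\qquad\text{for all $i$ and all }r\ge0 .
\end{equation}
For example, connected subgraphs of the square lattice with comparable dampings satisfy (\ref{eq:growth}) with $\nu=2$.

\begin{theorem}\label{thm:growth}
Consider (\ref{eq:swing}) under Assumption \ref{ass} and (\ref{eq:growth}), with arbitrary inertias. Put $Q=1+\Lambda\bar\tau$. Then
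\[
\eps_d\le\eps_s\le C(Q\ell)^{10+3\nu}\eps_d,
\]
where $C$ depends only on $\gamma$, $G$ and $\nu$.
\end{theorem}
\proofnow Since $1+\mu\le Q$, Proposition \ref{prop:gen} reduces the claim to $\Gamma\le C(Q\sqrt\ell)^{1+\nu/2}$. Note that $\Sigma_m\le\omega\bar\tau\Sigma_d$.

If $\omega>4\Lambda$, then $\|Z^{-1}L\|_\infty\le1/2$, so $\|K\|_\infty=\|(I+Z^{-1}L)^{-1}\|_\infty\le2$. Lemma \ref{lem:sector} gives $\Sigma_d\le C\sqrt\ell(1+\Sigma_m)$. Hence $\Sigma_d+\Sigma_m\le C\sqrt\ell$ whenever $\omega\bar\tau\le c/\sqrt\ell$ with $c$ small.

For the remaining $\omega$ we use exponential weights, following Combes and Thomas \cite{CT}. Define $\alpha$ by $\sinh\alpha=\omega/(4\Lambda)$, so that $1\le1/\alpha\le CQ\sqrt\ell$. Let $w_j=e^{\alpha\dist(i,j)}$ and $u_j=w_j^2v_j$. The imaginary part of $u^*(Z+L)v=\bar v_i$ gives
\[
\omega\sum_jd_jw_j^2\rho_j^2\le\rho_i+\sum_{(j,l)\in\mathcal E}c_{jl}|w_j^2-w_l^2|\rho_j\rho_l\le\rho_i+\Lambda\sinh\alpha\sum_jd_jw_j^2\rho_j^2,
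\]
because $|w_j^2-w_l^2|\le2w_jw_l\sinh\alpha$ on a line. So the left side is at most $2\rho_i$. By Cauchy--Schwarz, (\ref{eq:rho}) and (\ref{eq:growth}),
\[
\Sigma_d^2\le2\omega\rho_i\sum_jd_jw_j^{-2}\le2\sum_j\frac{d_j}{d_i}e^{-2\alpha\dist(i,j)}\le C\alpha^{-\nu}.
\]
Finally, $\Sigma_m\le4Q\Sigma_d$. \eproof

\section{Examples: Sharpness of the Criteria}\label{sec:ex}
The trajectories in this section solve the original equation (\ref{eq:swing}).

\subsection{The Logarithm Is Necessary}
\begin{theorem}\label{thm:log}
For every $\gamma\in(0,\pi/2)$, there are arbitrarily large weighted paths with $M=0$, $\theta^o=0$ and $\ell=O(\log n)$ that satisfy Assumption \ref{ass} and $\eps_d\le C\eps_s/\ell$.
\end{theorem}
\proofnow Take the path $1,\dots,N$ with unit weights and dampings. Attach to bus $1$ a bus $*$ of damping $1/N$, by a line of weight $1/N^2$. Remark \ref{rem:path} gives $\eps_s\ge\sin\gamma/(2N)$.

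Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put
\[
W(t,x)=\sum_r\chi(t/r^2)\,\chi(x/r)\,(t+x^2/2),
\]
where $r$ runs over the powers of two in $[N^{2/3},N/4]$. There are $F\ge c\log N$ terms. Applying $\partial_t-\partial_x^2$ to one term gives a uniformly bounded function that vanishes on $\{|t|\le r^2,|x|\le r\}$ and outside $\{|t|<2r^2,|x|<2r\}$. At each point at most one of these functions is nonzero. Hence
\[
|W_t-W_{xx}|\le C,\qquad |W_x|\le CN,\qquad |W_{xx}|\le CF,\qquad |W_{xxx}|\le C .
\]

Start from rest at time $-N^2$. Prescribe $\delta_j(t)=\kappa W(t,j-\frac12)$ for $1\le j\le N$, with $\kappa=2/(NF)$. Let $\delta_*$ solve its own equation with $f_*=0$, and define $f_1,\dots,f_N$ by (\ref{eq:swing}). Since $W$ is even in $x$ and vanishes for $|x|\ge N/2$, the ends of the path produce no extra terms. Using $\sin a-\sin a'=(a-a')(1+O(a^2+a'^2))$, we get
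\[
|f_j|\le C\kappa+C(\kappa N)^2\kappa F+N^{-2}\le C\kappa .
\]
For $|t|\le N^{4/3}$ we have $\dot\delta_1=\kappa F=2/N$, whereas $|\dot\delta_*|\le1/N$ at all times. The angle across the weak line therefore changes by at least $2N^{1/3}>2\gamma$. Thus $\eps_d\le C/(N\log N)$. \eproof

\subsection{The Threshold One Half Is Sharp}
\begin{theorem}\label{thm:poly}
Let $\mu_0>1/2$ and $\gamma\in(0,\pi/2)$. There are $c=c(\mu_0,\gamma)>0$ and arbitrarily large networks of bounded degree, with equal inertias, equal dampings, equal line weights and $\mu\le\mu_0$, with the following properties at a suitable operating point satisfying Assumption \ref{ass}.
\begin{itemize}
\item[A.] (Polynomial gap) $\eps_s\ge c/\log n$ and $\eps_d\le n^{-c}$.
\item[B.] (Loss of synchronism) If $\gamma$ is close enough to $\pi/2$, depending on $\mu_0$, then some disturbance with $\|f(t)\|_\infty\le n^{-c}$ drives one line angle from rest to infinity.
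\end{itemize}
\end{theorem}
\proofnow We build an oscillation that grows geometrically as it travels toward one bus, and then use it to lower the average capacity of a loaded line. Fix $m\in(1/2,\mu_0)$. Every bus has inertia $m$ and damping $1$, and every line has weight $1/k$. We choose a small amplitude $\alpha\le\gamma$, then a large integer $k$, and then let $n$ grow. Until Step 5, $C$ and the $O(\cdot)$ terms depend only on $m$. In particular, $\alpha$ can be chosen independently of $\gamma$ for $\gamma\ge1$.

\emph{Step 1: an oscillation on the infinite tree.} Radial unforced solutions on the $k$-regular tree satisfy
\begin{equation}\label{eq:tree}
m\ddot u_r+\dot u_r=(1-\tfrac1k)\sin(u_{r+1}-u_r)+\tfrac1k\sin(u_{r-1}-u_r),\qquad r\ge0,
\end{equation}
with $u_{-1}:=u_1$. The modulus of $z=1-m\omega^2+\ii\omega$ is smallest at $\omega^2=(2m-1)/(2m^2)$. Fix this $\omega>0$. The minimum $\zeta=|z|$ satisfies $\zeta^2=1-(2m-1)^2/(4m^2)\in(0,1)$. This is where $m>1/2$ is used.

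Let $\mathcal A$ be the Banach algebra of real $2\pi/\omega$-periodic functions, normed by the absolute sum of the Fourier coefficients. Let $\mathcal B_\lambda$ be the space of sequences in $\mathcal A$ with finite norm $\sup_r\lambda^{-r}\|u_r\|_{\mathcal A}$. Equation (\ref{eq:tree}) is
\[
u=\mathcal H(\mathcal Pu+\mathcal F(u)),\qquad \mathcal H=(m\partial_t^2+\partial_t+1)^{-1},\qquad (\mathcal Pu)_r=(1-\tfrac1k)u_{r+1}+\tfrac1ku_{r-1},
\]
where $\mathcal F$ is the right side of (\ref{eq:tree}) with $\sin x$ replaced by $\sin x-x$.

Put $\xi=\zeta^{2/3}\in(\zeta,1)$. Solve $z\varphi=\mathcal P\varphi$ with $\varphi_0=1$, so that $\varphi_1=z$. For large $k$, $\frac k{k-1}(\zeta+\frac1{k\xi})\le\xi$, and induction gives $|\varphi_r|\le\xi^r$. Thus $u^1_r=\operatorname{Re}(\varphi_re^{\ii\omega t})$ has norm $1$ in $\mathcal B_\xi$ and satisfies $u^1=\mathcal H\mathcal Pu^1$.

The map $\mathcal F:\mathcal B_\xi\to\mathcal B_{\xi^3}=\mathcal B_{\zeta^2}$ is analytic, with $\|\mathcal F(u)\|\le C\|u\|^3$ and $\|\mathcal F'(u)\|\le C\|u\|^2$ on the unit ball. On $\mathcal B_{\zeta^2}$, for large $k$,
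\[
\|\mathcal H\mathcal P\|\le\zeta^{-1}\big(\zeta^2+1/(k\zeta^2)\big)\le(1+\zeta)/2 .
\]
The contraction principle therefore solves $w=(I-\mathcal H\mathcal P)^{-1}\mathcal H\mathcal F(\alpha u^1+w)$ in $\mathcal B_{\zeta^2}$ for small $|\alpha|$, uniformly in $k$. The solution is smooth in $\alpha$ and has norm $O(|\alpha|^3)$. So $u(t;\alpha)=\alpha u^1+w$ solves (\ref{eq:tree}), with
\begin{equation}\label{eq:breather}
|u_r|\le C|\alpha|\xi^r,\qquad u_0=\alpha\cos\omega t+O(|\alpha|^3).
\end{equation}
Since $\mathcal H$ gains two time derivatives, $u$ has bounded continuous derivatives of order at most two in $(t,\alpha)$.

\emph{Step 2: a finite network.} Take $k\ge16$ with $k-1$ a prime congruent to $1$ modulo $4$. By Lubotzky, Phillips and Sarnak \cite{LPS}, there are connected $k$-regular graphs with arbitrarily many vertices $n_0$, girth at least $\frac23\log_{k-1}n_0$, and second largest adjacency eigenvalue at most $2\sqrt{k-1}$. Call such a graph the base. Its Laplacian $L_0$, with weights $1/k$, has spectrum in $[1/2,2]$ on $\one^\perp$.

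Fix a root $o$ and a smooth function $\chi:\R\to[0,1]$ that vanishes for $t\le0$ and equals $1$ for $t\ge1$. Put
\[
U_j(t)=u_{\dist(o,j)}\big(t;\alpha\chi(t/n_0)\big).
\]
This trajectory starts from rest. Let $f$ be the disturbance for which it solves (\ref{eq:swing}) on the base with $\theta^o=0$. Let $r_1$ be the largest integer with $2r_1+1$ less than the girth. Within distance $r_1$ of $o$, the bus equations are exactly (\ref{eq:tree}). At greater distance, all their terms are $O(\xi^{r_1})$. The slow change of amplitude contributes $O(1/n_0)$. Hence $\|f\|_\infty\le C(\xi^{r_1}+1/n_0)$, which is at most $n^{-c}$ for large $n=n_0+1$ and some $c=c(m,k)>0$.

Now attach one more bus $*$ to $o$. Take $\theta^o_*=\gamma_0:=\gamma-\alpha/4$, and $\theta^o=0$ on the base. Apply the same $f$ on the base, with $f_*=0$. For large $k$, $\mu=m(1+1/k)\le\mu_0$.

\emph{Step 3: the oscillation persists.} Let $\psi=\gamma_0+\delta_*-\delta_o$ be the angle across the new line, and put $p=(\sin\gamma_0-\sin\psi)/k$. Then $|p|\le2/k$. With $E=\delta-U$ on the base,
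\begin{equation}\label{eq:err}
m\ddot\delta_*+\dot\delta_*=p,\qquad m\ddot E+\dot E+L(t)E=-p\,e_o,
\end{equation}
where the weights of $L(t)$ are $1/k$ times difference quotients of $\sin$. It follows that $|\dot\delta_*|\le2/k$ and $\one\T E=-\delta_*$.

Let $E^\perp$ be the projection of $E$ on $\one^\perp$. As long as $\|E^\perp\|_2\le\alpha$, all line angles of the base are $O(\alpha)$, so $\|L(t)-L_0\|_2\le C\alpha^2$. The impulse response of $m\partial_t^2+\partial_t+L_0$ on $\one^\perp$ has $2$-norm with integral at most $C$. Hence $\sup\|E^\perp\|_2\le C\alpha^2\sup\|E^\perp\|_2+C/k$ on that time interval. For small $\alpha$ and large $k$, continuity gives $\|E^\perp\|_2\le C/k<\alpha$ for all time. Therefore
\begin{equation}\label{eq:psi}
\psi=\gamma_0+(1+1/n_0)\delta_*-U_o+O(1/k).
\end{equation}
On each interval of length $2\pi/\omega$ after time $n_0$, (\ref{eq:breather}) and (\ref{eq:psi}) give a constant $\psi_0$ with
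\begin{equation}\label{eq:period}
\psi(t)=\psi_0-\alpha\cos\omega t+O(\alpha^3+1/k).
\end{equation}

\emph{Step 4: violation of the limit.} If the mean of $\sin\psi$ over every such interval is at most a fixed number below $\sin\gamma_0$, then $\delta_*\to\infty$ by (\ref{eq:err}), and $\psi\to\infty$ by (\ref{eq:psi}).

Suppose $|\psi|\le\gamma$ for all time. Comparing (\ref{eq:period}) with a time at which $\cos\omega t=-1$ shows that $\psi\le\gamma-\alpha/2$ whenever $\cos\omega t\ge0$. The mean of $\sin\psi$ is then at most
\[
\tfrac12\big(\sin\gamma+\sin(\gamma-\alpha/2)\big)=\sin\gamma_0\cos(\alpha/4)<\sin\gamma_0 .
\]
So $\psi\to\infty$, a contradiction. Thus $\eps_d\le n^{-c}$.

Without any restriction on $\psi$, (\ref{eq:period}) bounds the mean of $\sin\psi$ by $1-\alpha^2/4+O(\alpha^3+1/k)\le1-\alpha^2/8$. If $\gamma\ge\pi/2-\alpha/8$, then $\sin\gamma_0\ge1-9\alpha^2/128>1-\alpha^2/8$. Hence $\psi\to\infty$, which proves B.

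\emph{Step 5: the static margin.} Let $\|f\|_\infty\le\eps$ be constant, put $q=f-\bar f\one$, and let $\delta$ solve (\ref{eq:static}). The new line satisfies $\phi(\psi)=\sin\gamma_0+kq_*$, so $|\psi|\le\gamma$ if $2k\eps\le\sin\gamma-\sin\gamma_0$. On the base, $L\delta=\tilde q:=q+q_*e_o$ for a Laplacian $L$ with weights in $[\cos\gamma/k,1/k]$. Here $\tilde q\perp\one$ and $\|\tilde q\|_\infty\le4\eps$. Normalizing $\delta$ to have mean zero on the base, we have there
\[
\|\delta\|_\infty\le\int_0^\infty\|e^{-tL}\tilde q\|_\infty\,dt\le4\eps\int_0^\infty\min\{1,\sqrt n\,e^{-t\cos\gamma/2}\}\,dt=\frac{4\eps(2+\log n)}{\cos\gamma}.
\]
Thus all line angles are within the limit if $\eps\le c/\log n$. \eproof

\section{Conclusion}\label{sec:concl}
For lossless networks with disturbance bands proportional to damping, the static margin determines the dynamic margin up to a power of $\ell$ on every topology when $\mu\le1/2$, and no larger bound on $\mu$ has this property. For $\mu\le1/4$, the worst-case ratio has exact order $\ell$. We have not determined the best exponent for $1/4<\mu\le1/2$, which lies between $1$ and $7$. The constants are not optimized for numerical use. Losses, voltage dynamics and other shapes of the disturbance set are not covered.

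\appendix
\noindent\textbf{Proof of Lemma \ref{lem:frame}:}

\emph{Two inequalities on one loop.} Fix a loop $\sigma$, and let $\osc$ denote the maximum minus the minimum over it. Put $z=e^{y/2}$. Since $\log a\ge1-1/a$,
\begin{equation}\label{eq:diss}
\mathcal D_\sigma(e^y,y)\ge\sum_l2z_{\sigma_l}(z_{\sigma_l}-z_{\sigma_{l+1}})=\sum_l(z_{\sigma_l}-z_{\sigma_{l+1}})^2\ge(\osc z)^2 .
\end{equation}
The last step holds because the four absolute increments sum to at least $2\osc z$.

Let $\|F\|_\infty\le1$, let $\tilde z=e^{(y+F)/2}$, and let $\hat z$ be the maximum of $z$ on $\sigma$. Adding a constant to the first argument does not change $\mathcal D_\sigma$, so
\[
|\mathcal D_\sigma(e^y,F)|\le2\osc(z^2)\osc F\le4\hat z\,\osc z\,\osc F .
\]
Writing $\hat ze^{F/2}=\tilde z+(\hat z-z)e^{F/2}$ gives
\[
\hat z\osc F\le2\sqrt e\,\osc(\hat ze^{F/2})\le2\sqrt e\,(\osc\tilde z+\sqrt e\,\osc z).
\]
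Since $8e+4\sqrt e<29$ and $4\sqrt e<7$, (\ref{eq:diss}) yields
\begin{equation}\label{eq:cross}
|\mathcal D_\sigma(e^y,F)|\le29\,\mathcal D_\sigma(e^y,y)+7\,\mathcal D_\sigma(e^{y+F},y+F).
\end{equation}

\emph{Size of $V$.} The function $y(s)=\beta X(\Phi_sx)$ solves the variational equation
\begin{equation}\label{eq:var}
y'=X'(\Phi_sx)\,y .
\end{equation}
Its matrix has nonnegative off-diagonal entries and zero row sums, so every solution has nonincreasing $\infty$-norm. Applying (\ref{eq:diss}) to $y$ and $-y$ gives
\[
-\frac d{ds}P(y)=\sum_\sigma c_\sigma\mathcal D_\sigma(\sinh y,y)\ge\sum_\sigma c_\sigma\big(\osc_\sigma\sinh(y/2)\big)^2\ge\frac{c_0}n\|\sinh(y/2)\|_\infty^2 .
\]
The last step uses a chain of loops from the smallest to the largest entry of $y$; these entries lie on opposite sides of zero because $\langle\one,y\rangle=0$. As $P(y)\le2|\pi|\,\|\sinh(y/2)\|_\infty^2$, we get $P(y(s))\le e^{-s/T}P(y(0))$. Hence
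\begin{equation}\label{eq:VP}
V(x)\le TP(y(0)).
\end{equation}
This decay, the boundedness of $X'$ and $\|\Phi_s'\|_\infty\le1$ show that $V$ is $C^1$ and can be differentiated under the integral.

\emph{Derivative of $V$.} By construction, $V'(x)X(x)=-P(y(0))$. For $\|u\|_\infty\le\upsilon$, put $F(s)=\Phi_s'(x)u/\upsilon$. It solves (\ref{eq:var}), satisfies $\|F\|_\infty\le1$, and
\[
V'(x)u=-\beta\upsilon\int_0^\infty\sum_\sigma c_\sigma\mathcal D_\sigma(\sinh y,F)\,ds .
\]
Every solution $a$ of (\ref{eq:var}) satisfies $\frac d{ds}\langle\one,e^a\rangle=-\sum_\sigma c_\sigma\mathcal D_\sigma(e^a,a)$, so
\[
\int_0^\infty\sum_\sigma c_\sigma\mathcal D_\sigma(e^a,a)\,ds\le\langle\one,e^{a(0)}\rangle .
\]
Use this for $a=\pm y$ and $a=\pm y+F$, together with (\ref{eq:cross}). Since $29+7e<50$,
\[
|V'(x)u|\le50\beta\upsilon\langle\one,\cosh y(0)\rangle=\tfrac12\big(P(y(0))+|\pi|\big).
\]
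With (\ref{eq:VP}), this gives $\dot V\le-V/(2T)+|\pi|/2$, which proves A.

For B, put $r=\|X(x(0))\|_\infty$ and $R=\|X(\Phi_sx(t))\|_\infty$. By (\ref{eq:VP}) and A, $V(x(t))\le T|\pi|e^{\beta r}$. Since $\|X\|_\infty$ does not increase along $\Phi$, $V(x(t))\ge s\pi_{\min}(\cosh\beta R-1)$. Hence $e^{\beta R}\le e^{\beta r}\big(2+2T|\pi|/(s\pi_{\min})\big)$. \eproof

\noindent\textbf{Proof of Lemma \ref{lem:rem}:}
Fix a bus $j$ and let $\rho=(L+D/r)^{-1}e_j$. Then $\rho\ge0$, $\sum_id_i\rho_i=r$ and $L\rho=e_j-D\rho/r$. The $j$th entry of $(L+D/r)^{-1}\mathcal N$ is $\rho\T\mathcal N$. From the definition of $\mathcal N$,
\[
|\rho\T\mathcal N|\le2Hr+2\|w\|_\infty\le6Hr .
\]
This proves the lemma unless $2Hr\le\frac12\cos\gamma$, which we now assume.

Since $\phi'$ is $1$-Lipschitz, $\mathcal N=B\psi$ with $|\psi_{il}|\le\frac12a_{il}(w_i-w_l)^2$. Put
\[
\mathcal Q=\tfrac12\sum_{(i,l)\in\mathcal E}a_{il}(\rho_i+\rho_l)(w_i-w_l)^2 .
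\]
Then $|\rho\T\mathcal N|\le\mathcal Q$ and $|\sum_i\rho_iw_i\mathcal N_i|\le\|w\|_\infty\mathcal Q$. Multiply the identity
\[
\tfrac12(\rho_i+\rho_l)(w_i-w_l)^2=(\rho_iw_i-\rho_lw_l)(w_i-w_l)-\tfrac12(\rho_i-\rho_l)(w_i^2-w_l^2)
\]
by $c_{il}$ and sum over the lines. Using $Lw=D(g(\delta+w)-g(\delta))-\mathcal N$, we obtain
\[
\mathcal Q\cos\gamma\le\sum_i\rho_iw_i(Lw)_i-\tfrac12\sum_iw_i^2(L\rho)_i\le2Hr\|w\|_\infty+\|w\|_\infty\mathcal Q+\tfrac12\|w\|_\infty^2 .
\]
As $\|w\|_\infty\le2Hr\le\frac12\cos\gamma$, it follows that $\mathcal Q\le12(Hr)^2/\cos\gamma$. \eproof

\noindent\textbf{Proof of Lemma \ref{lem:acc}:}
If $m_i=0$, then $b_i=f_i$. So fix a machine $i$ and a time $t\in[0,t_1]$. Write $\tau=\tau_i$, and freeze $L=Dg'(\delta(t))$.

\emph{A sector of analyticity.} The matrix $Z(s)+L$ is invertible for $\operatorname{Re}s\ge0$, $s\ne0$, because $\operatorname{Re}\big(v^*(Z+L)v/s\big)\ge v^*Dv$. Let $\vartheta=1/(6\Gamma)$ and $\pi/2\le|\arg s|\le\pi/2+\vartheta$. Let $s_0$ be the nearer of $\pm\ii|s|$. Both $s/s_0$ and $(1+\tau_js)/(1+\tau_js_0)$ lie within $\vartheta$ of $1$. Hence $Z(s)=Z(s_0)(I+\Delta)$ with $\|\Delta\|_\infty\le3\vartheta$, and
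\[
Z(s)+L=(Z(s_0)+L)(I+K(s_0)\Delta).
\]
So $R(s)=(Z(s)+L)^{-1}$ exists at these $s$, and there
\[
\|K(s)\|_\infty\le3\Gamma,\qquad |1+\tau_js|\ge\tfrac56\max\{1,\tau_j|s|\},\qquad \|sRD\|_\infty=\|K\diag(1+\tau_js)^{-1}\|_\infty\le4\Gamma .
\]

\emph{Kernel bounds.} Define the row vector $\Theta(s)=\tau s^2e_i\T R(s)D$. From $ZR=I-LR$ and $RL=I-K$,
\begin{align*}
\Theta-e_i\T&=-\frac1{1+\tau s}\Big(e_i\T+\frac\tau{d_i}e_i\T L\,sRD\Big),\\
\Theta D^{-1}L&=\tau s^2e_i\T(I-K)=\frac s{1+\tau s}\,\frac\tau{d_i}e_i\T LK .
\end{align*}
Since $\|(\tau/d_i)e_i\T L\|_1\le2\mu$, on the rays $|\arg s|=\pi/2+\vartheta$ we have
\begin{gather*}
\|\Theta-e_i\T\|_1\le C(1+\mu)\Gamma(\tau|s|)^{-1/2},\qquad \|\Theta\|_1\le C\Gamma\tau|s|,\\
\|\Theta D^{-1}L\|_1\le C\Gamma\min\{\mu|s|,\tau|s|^2\}.
\end{gather*}
Thus the rational function $\Theta$ vanishes at $0$, tends to $e_i\T$ at infinity, and has no pole in the closed sector $|\arg s|\le\pi/2+\vartheta$. Hence $\Theta-e_i\T$ is the Laplace transform of an exponentially decaying row vector $h$, with $\int_0^\infty h=-e_i\T$.

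The inversion integral for $h(r)$ can be taken along the two rays. There a constant integrates to zero against $e^{sr}$, and $\int|s|^a|e^{sr}|\,|ds|\le C(\Gamma/r)^{a+1}$ for $a\in\{-\frac12,1,2\}$. Therefore
\begin{equation}\label{eq:h}
\|h(r)\|_1\le C\min\Big\{\frac{(1+\mu)\Gamma^{3/2}}{\sqrt{\tau r}},\frac{\Gamma^3\tau}{r^2}\Big\},\qquad
\|h(r)D^{-1}L\|_1\le C\min\Big\{\frac{\mu\Gamma^3}{r^2},\frac{\Gamma^4\tau}{r^3}\Big\}.
\end{equation}
Splitting at $r=\Gamma\tau$ gives $\int_0^\infty\|h\|_1\le C(1+\mu)\Gamma^2$.

\emph{The nonlinear estimate.} Extend $\delta$ and $f$ by zero to negative times, and put $q=g(\delta)-D^{-1}L\delta$. Then $M\ddot\delta+D\dot\delta+L\delta=D(f-q)$, so $\tau\ddot\delta_i=(f-q)_i+h*(f-q)$ almost everywhere. Since $b_i=\dot\delta_i+g_i(\delta)$ is continuous and $\int h=-e_i\T$,
\[
b_i(t)=-\int_0^\infty h(r)f(t-r)\,dr+\int_0^\infty h(r)\big[q(t-r)-q(t)\big]\,dr .
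\]
The first integral is at most $C(1+\mu)\Gamma^2\eps$ in absolute value.

By (\ref{eq:vel}), $w=\delta(t-r)-\delta(t)$ satisfies $\|w\|_\infty\le2Hr$. Lemma \ref{lem:rem} gives
\[
q(t-r)-q(t)=(D^{-1}L+I/r)\,y_r,\qquad \|y_r\|_\infty\le C\min\{Hr,H^2r^2\}.
\]
By (\ref{eq:h}), the range $r\le\Gamma\tau$ contributes at most
\[
C\int_0^{\Gamma\tau}\big(\mu\Gamma^3+r\|h(r)\|_1\big)H^2\,dr\le C(1+\mu)\Gamma^4\tau H^2
\]
to the second integral. The range $r>\Gamma\tau$ contributes at most
\[
C\Gamma^4\tau\int_\tau^\infty r^{-3}\min\{Hr,H^2r^2\}\,dr=C\Gamma^4\tau H^2\log\frac e{H\tau}.
\]
Since $x\log(e/x)$ increases on $(0,1]$ and $H\tau\le\eta$, the lemma follows. \eproof

\end{document}
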